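# Overparameterized Learning in the Wrong Order: SGD Needs Exponential Width to Stay Near Its Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oymak and Soltanolkotabi showed that if an overparameterized model has a well-conditioned, slowly varying Jacobian, then SGD with random sampling is likely to stay near its initialization. For linear models this holds for every order of the samples, and wide neural networks are nearly linear. We determine how wide a network must be to inherit this property. For every smooth non-affine activation with bounded derivatives and nonzero slope at the origin, we construct $n$ samples with bounded condition number that behave as follows. At every even width $k$ between $Cn$ and $e^{cn}$, a randomly initialized two-layer network has a global minimizer at distance $O(1)$, and cyclic SGD finds one. Yet for every learning rate in $(0,1]$, another order takes SGD to a global minimizer at distance $\Omega(\sqrt k)$. At width $e^{Cn}$, all orders stay at distance $O(1)$. The proof steers the residual around $\Omega(k)$ loops with almost no dissipation, and shows that the drift of the hidden weights adds up over these loops.

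## 1 Introduction

### 1.1 Motivation

Consider fitting a model $f:\mathbb R^p\to\mathbb R^n$ to labels $y$ with the updates
$$\theta_{\tau+1}=\theta_\tau-\eta\,\big(f_{i_\tau}(\theta_\tau)-y_{i_\tau}\big)\nabla f_{i_\tau}(\theta_\tau).\tag{1.1}$$
We call the sequence $(i_\tau)$ the *order*.

Suppose that near $\theta_0$ the Jacobian varies slowly and has singular values in $[\alpha,\beta]$. Oymak and Soltanolkotabi [1] prove that gradient descent then reaches a global minimizer whose distance from $\theta_0$ is within a factor $O(\beta/\alpha)$ of the smallest possible. Their Theorem 3.1 confines SGD to a comparable ball when the order is i.i.d., except on an event of small probability.

Can the exceptional event be removed? Every finite order has positive probability, so this asks for confinement under all orders. For linear models the answer is yes. A network of width $k$ has an $O(1/\sqrt k)$-Lipschitz Jacobian, so one might expect polynomial width or a small learning rate to suffice. We show that neither does.

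### 1.2 Insights from linear regression

In a consistent linear regression problem, an SGD step on a sample with residual $r_i$ lowers the squared distance to the solution set by about $\eta r_i^2$. We call this squared distance the *energy*. The nonlinearity of a network has only a small effect: carrying the residual around a loop of unit area moves each neuron by $O(1/k)$.

A bad order should therefore sweep area $\Omega(k)$ while spending $O(1)$ energy. A long zigzag need not do this, since it may enclose very little area. The loops must also work for the random kernel of the actual network, which changes as the neurons move.

Energy is nearly conserved if each sample is used only while its residual is nearly zero. We arrange the samples in levels of constant size, so that each level holds a residual of the previous level at zero while that sample is in use. Every added level divides the dissipation by a constant.

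### 1.3 Contributions

- We show that the width needed to confine SGD under all orders is $e^{\Theta(n)}$ in the worst case, even on data with bounded condition number (Theorem 2.1). The new part is the lower bound.
- We prove a steering theorem for an open set of kernels whose radius does not depend on $n$ (Theorem 3.1). It joins prescribed endpoints, encloses a definite area, and controls the roughness of the path.

## 2 Training shallow neural networks in arbitrary order

For even $k$, consider the network
$$f(x;W)=\frac1{\sqrt k}\sum_{\ell=1}^{k/2}\Big[\phi(\langle w_\ell^+,x\rangle)-\phi(\langle w_\ell^-,x\rangle)\Big].$$
All hidden weights are trained by (1.1). This is the model of [1, Section 4.3] with output weights $\pm1/\sqrt k$. We use the usual symmetric initialization $W_0$ [4], in which $w_\ell^+=w_\ell^-\sim\mathcal N(0,I_d)$ independently over $\ell$. The inputs are the rows of $X\in\mathbb R^{n\times d}$.

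**Assumption 1 (Activation).** The function $\phi\in C^3(\mathbb R)$ is not affine, $\phi'(0)\neq0$, and $\phi',\phi'',\phi'''$ are bounded.

Examples include tanh, sigmoid, softplus and GELU.

**Theorem 2.1.** *There are $c,C>0$, depending only on $\phi$, such that the following holds. For all $d\ge n\ge C$ there is a data set with inputs of equal norm and*
$$c\le\sigma_{\min}(X)\le\|X\|\le C,\qquad c\le\|y\|\le C.$$
*For each even $k\ge Cn$, with probability at least $1-e^{-ck}$, statements (a)–(c) hold for every $\eta\in(0,1]$.*

*(a) The Jacobian is $C/\sqrt k$-Lipschitz, and its singular values lie in $[c,C]$ within distance $c\sqrt k$ of $W_0$. In cyclic order, SGD converges to zero loss and obeys $\|W_\tau-W_0\|_F\le C$ for all $\tau$.*

*(b) If $k\le e^{cn}$, there is an eventually cyclic order in which SGD converges to a point $W_\infty$ of zero loss with*
$$\|W_\infty-W_0\|_F\ge c\sqrt k .$$
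*Throughout this run the misfit is at most $C$ and the singular values of the Jacobian lie in $[c,C]$.*

*(c) If $k\ge e^{Cn}$, then $\|W_\tau-W_0\|_F\le C$ for every order and every $\tau$.*

**The failure probability cannot be removed.** By (a), the hypotheses of [1, Theorem 3.1] hold for small $\eta$. By (b), i.i.d. SGD leaves every ball of radius $o(\sqrt k)$ with positive probability, however small $\eta$ is. At $k\approx e^{cn}$, the minimizer reached in (b) is exponentially farther away than the nearest one.

**The order alone can end lazy training.** In cyclic order the root mean square displacement of a neuron is $O(1/\sqrt k)$. In (b) it is $\Omega(1)$, with the same data, initialization and learning rate.

## 3 Steering the residual

We now describe the data. Fix a large integer $m$ and a small $\nu>0$. Let $V\in\mathbb R^{4m\times3}$ have as rows $v_i$ the vectors
$$\cos\tfrac{\pi l}m\,e_3+\sin\tfrac{\pi l}m\,e_1\quad(\textit{main}),\qquad \cos\tfrac{\pi l}m\,e_3+\sin\tfrac{\pi l}m\,e_2\quad(\textit{auxiliary}),\qquad 0\le l<2m.$$
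Then $V^TV=\operatorname{diag}(m,m,2m)$ and $V^T\mathbf 1=0$.

Take one copy of $\mathbb R^3$ for each *level* $j\ge1$, and further unit vectors $f_{j,i}$, all mutually orthogonal. Let $K$ be the Gram matrix of the vectors
$$x_{j,i}=v_i^{(j)}+\nu f_{j,i}+\tfrac12e_1^{(j+1)}.\tag{3.1}$$
Put $q=Ve_1$. Then $K$ is block tridiagonal, with
$$K_{jj}=VV^T+\nu^2I+\tfrac14\mathbf 1\mathbf 1^T,\qquad K_{j+1,j}=\tfrac12q\mathbf 1^T,\qquad \nu^2I\preceq K\preceq 24mI.$$
We also write $K$ for its leading principal submatrices.

Let $b_i=\langle v_i,e_3\rangle/m$ for main directions and $b_i=0$ otherwise. Set $p=K_{jj}b=Ve_3+\nu^2b$. Since $b$ is orthogonal to $\mathbf 1$ and $q$, the matrix $K$ maps $b$, placed on one level, to $p$ on the same level.

Keep the first $h$ levels. For an absolute constant $C_1$, define
$$\sigma_j=(C_1/m)^{j-1},\qquad r(R)=(Rp,\sigma_2p,\dots,\sigma_hp).$$
A vector $z=(z^{(1)},\dots,z^{(h)})$ is *$j$-ready* if

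- $\|z^{(j)}-Rp\|\le\delta\sigma_j$ for some $R\in[\sigma_j/2,2\sigma_j]$, and
- $\|z^{(l)}-\sigma_lp\|\le\delta\sigma_l$ for all $l>j$.

For a positive definite kernel $G$, the energy of $z$ is $\|z\|_G^2=z^TG^{-1}z$. We write $\mathbb R^S$ for the vectors supported on $S$. For sequences, put
$$\operatorname{var}(z)=\sup_{t_0<t_1<\cdots}\Big(\sum_l\|z_{t_{l+1}}-z_{t_l}\|^{3/2}\Big)^{2/3},\qquad \operatorname{area}(\alpha)=\sum_t\det(g_t,g_{t+1}).$$
Here $g_t=\sum_i\alpha_{t,i}v_i$, summed over the main indices of level 1. The determinant is taken in the *main plane* $\operatorname{span}(e_3,e_1)$.

**Theorem 3.1.** *There are absolute constants $C_1,m,\nu,\delta,C$ with the following property. Let $h\ge2$, let $G$ be symmetric with $\|G-K\|\le\delta$, and let $z,z'$ be $1$-ready with equal energy. Then there are vectors $z=z_0,\dots,z_N=z'$ and index sets $S_1,\dots,S_N$, with $N\le\sigma_h^{-1.01}$, such that:*

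1. *$z_t-z_{t-1}\in G\,\mathbb R^{S_t}$, and the restrictions of $z_{t-1}$ and $z_t$ to $S_t$ have norm at most $C\sigma_h$.*
2. *The sequence $(z_t)$ has $\operatorname{var}\le C$.*
3. *The sequence $\alpha_t=G^{-1}(z_t-z_0)$ has $\operatorname{area}(\alpha)\ge1$.*

We will see that SGD can follow such a sequence at an energy cost of $O(N\sigma_h^2)$, which is exponentially small in $h$.

## 4 Prior Art

**Confinement and lazy training.** Convergence near the initialization underlies the neural tangent kernel theory [2, 3, 4]. For random sampling, Liu et al. [5] prove confinement with large learning rates, again with a failure probability. For cyclic coordinate descent on quadratics, Sun and Ye [6] show a polynomial slowdown relative to random order.

**Projections in arbitrary order.** Meshulam [7] proved that products of affine projections have bounded orbits. Güntürk and Thao [8] bounded the path length of relaxed projections.

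The closest work is [9]. It gives a sharp path-length bound for hyperplane projections and shows that the length can be exponential for well-conditioned hyperplanes. It also obtains guarantees for straight-through SGD at exponential width under adversarial orders, against polynomial width under random ones. Theorem 2.1(c) follows the same principle, and we claim no novelty for it. A long linear path obstructs that method of proof, but does not by itself move the weights of a smooth network. Theorem 2.1(b) shows that exponential width is necessary for the network itself.

**Data order and borrowed ideas.** Shumailov et al. [10] demonstrate attacks on SGD that only reorder the data. Slow rotation by many small projections is central to the counterexamples of Paszkiewicz and of Kopecká and Müller [11]. Drift proportional to enclosed area is the Lie bracket effect of geometric control. Undoing auxiliary work by retracing it is familiar from reversible computation [12]. The recursion in Lemma 6.3(c) is of a kind used for polyhedral Skorokhod maps [13].

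## 5 Discussion and future directions

At subexponential width, good conditioning and near-linearity do not keep SGD close to its initialization without an assumption on the order.

Our result is a worst-case statement, and its constants are very large. The data do not depend on the width or the initialization. The bad order depends on both, and on $\eta$. We prove that the hidden weights move, and make no claim about test predictions. It remains open whether the same effect occurs for condition numbers close to one, for random data, or for an order chosen without seeing the initialization.

## 6 Proofs

### 6.1 Notations and tools

Unmarked norms are Euclidean or spectral, and $\Delta a_\tau=a_{\tau+1}-a_\tau$. For a finite sequence let $[a]=\max_\tau\|a_\tau\|+\operatorname{var}(a)$. We use two classical facts.

**Steinitz lemma [14].** Vectors in the plane of norm at most $\ell$ that sum to zero can be ordered so that all partial sums have norm at most $2\ell$.

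**Young's inequality [15].** For a bounded bilinear product, the partial sums $s_t=\sum_{\tau<t}a_\tau\,\Delta b_\tau$ obey $[s]\le C[a][b]$. The constant depends only on the norm of the product. This is the discrete Young–Loève estimate, which applies because $\frac23+\frac23>1$.

We also use the elementary bounds $[ab]\le C[a][b]$ and
$$\operatorname{var}(a)^{3/2}\le\big(2\max\|a_\tau\|\big)^{1/2}\sum\|\Delta a_\tau\|.\tag{6.1}$$

### 6.2 Steering proofs (Theorem 3.1)

**Lemma 6.1.** *Fix $m\ge4$ lines through the origin of a plane, with consecutive angles at most $4/m$. Consider a circular arc centered at the origin, of radius at most $3$ and angle at most $4\pi$. There is a polygon with the same endpoints and $O(m)$ edges, each parallel to one of the lines and of length $O(1/m)$.*

*At both ends of each edge, the component of the position along that edge is $O(1/m)$, and the squared norm is within $O(1/m^2)$ of the squared radius. All constants are absolute.*

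*Proof.* Cut the arc wherever its tangent is parallel to one of the lines. Each piece has length at most $12/m$, and its chord lies in an acute sector between two consecutive lines. Write the chord as a sum of two vectors along these lines. Neither is longer than the chord.

Each resulting edge has one end on the circle, where it makes an angle at most $4/m$ with the tangent. This bounds the component along the edge. Expanding the square bounds the norm. ∎

A *task of level $j\ge2$* consists of two $j$-ready vectors $z,z'$ of equal energy, an index $\iota$ in level $j-1$, and a set $A$ with at most one index from each of the levels $1,\dots,j-2$. We require
$$z_A=z'_A=0,\qquad |z_\iota|,|z'_\iota|\le\sigma_j/10,\qquad z'-z\in G\,\mathbb R^{A\cup\{\iota\}\cup\text{levels }j,\dots,h}.$$
A task of level 1 is a pair as in Theorem 3.1, with no $A$ or $\iota$.

**Lemma 6.2.** *For suitable constants, every task of level $j<h$ is a concatenation of at most $C_1m$ tasks of level $j+1$, whose endpoints lie within $C\sigma_j$ of $z$.*

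*Proof.* Rescale so that $\sigma_j=1$. We choose $C_1$ first, then $m\ge C_1^{201}$, then $\nu$, then $\delta\le\nu^2/2$.

In this proof $O(\cdot)$ hides absolute constants. The symbol $o(1)$ denotes a quantity that tends to zero when $m$ is fixed, $\delta\to0$, and then $\nu\to0$, uniformly in $j$, $h$ and the task. For $j=1$, omit everything involving $\iota$.

**Step I: Reduction to four dimensions.** Let $I$ consist of $\iota$ and level $j$, and let $D$ consist of the deeper levels. Consider vectors $z+G\alpha$ that vanish on $A$, where $\alpha$ is supported on $A\cup I\cup D$. Such a vector is freely and uniquely specified by $\alpha_I$ and its own restriction to $D$. Block elimination gives
$$\Delta z_I=\Sigma\,\alpha_I+H\,\Delta z_D,\tag{6.2}$$
$$\Delta\|z\|_G^2=2\langle z_I-Hz_D,\alpha_I\rangle+\alpha_I^T\Sigma\,\alpha_I+\Delta(z_D^TQz_D).\tag{6.3}$$
Here $\Sigma$ is the Schur complement on $I$ after eliminating $U=A\cup D$. The matrix $H$ consists of the $D$ columns of $G_{IU}G_{UU}^{-1}$, and $Q$ is the $DD$ block of $G_{UU}^{-1}$. Replacing $G$ by $K$ changes these matrices, and $\Sigma^{-1}$, by at most $C(m,\nu)\delta$. We now compute them for $K$.

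Let $s$ be the distance from $x_\iota-\frac12e_1^{(j)}$ to the span of the vectors indexed by $A$. We claim that $s^2\in[3/4,2]$. If the projection of $e_1^{(j-1)}$ on that span has norm at most $1/2$, the claim follows from (3.1). After adding $x_\iota$ to the span, the projection of $e_1^{(j)}$ has norm $\frac12(s^2+\frac14)^{-1/2}\le\frac12$. Induction on levels proves the claim, since a level with no index gives projection zero.

Within $I$, the set $A$ interacts only with $\iota$, and $D$ only with level $j$. Also $q$, placed on level $j+1$, is an eigenvector of $K_{DD}$ with eigenvalue $m+\nu^2$. Put $a=se_0+\frac12e_1\in\mathbb R^4$. Then
$$\Sigma_K=\operatorname{Gram}(a,v_1,\dots,v_{4m})+\operatorname{diag}\Big(0,\ \nu^2I+\frac{\nu^2}{4(m+\nu^2)}\mathbf 1\mathbf 1^T\Big).$$
Because $K$ maps $b$ to $p$ within a level, $H_K$ annihilates the copies of $p$ on the levels of $D$. These copies are orthogonal for $Q_K$ and have squared norm $\langle b,p\rangle=1+\nu^2/m$.

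Let $R,R'$ be the radii in the definition of readiness for $z,z'$. Associate with $\alpha_I$ the model point
$$\zeta=\zeta_0+\alpha_\iota a+\sum_i\alpha_iv_i,\qquad \zeta_0=(z_\iota/s)e_0+Re_3.$$
Suppose that $\alpha_I$ is bounded in terms of $m$ and that the restriction to $D$ is
$$(\lambda p,\sigma_{j+2}p,\dots,\sigma_hp),\qquad\lambda\in[\sigma_{j+1}/2,2\sigma_{j+1}].\tag{6.4}$$
By (6.2), the entries on $I$ are then $\langle a,\zeta\rangle+o(1)$ and $\langle v_i,\zeta\rangle+o(1)$. By (6.3),
$$\Delta\|z\|_G^2=\|\zeta\|^2-\|\zeta_0\|^2+\lambda^2-\sigma_{j+1}^2+o(1).\tag{6.5}$$

To identify the target, observe that
$$\Sigma_K(0,b)=(0,p),\qquad \Sigma_K\Big(1,-\frac q{2(m+\nu^2)}\Big)=(s^2+o(1),0).$$
Hence $z'$ corresponds to $\alpha_I^*=\alpha^\circ+o(1)$, where
$$\alpha^\circ_\iota=\frac{z'_\iota-z_\iota}{s^2},\qquad \alpha^\circ_{\text{level }j}=(R'-R)b-\frac{\alpha_\iota^\circ}{2m}q.$$
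The vector $\alpha^\circ$ vanishes on auxiliary indices and has $\ell_1$ norm $O(1)$. Its model point is $\zeta'=(z'_\iota/s)e_0+R'e_3$.

Equality of the energies in (6.3) gives $\|\zeta'\|=\|\zeta_0\|+o(1)$. Change $R'$ by $o(1)$ to make these norms equal. We still have $\alpha_I^*=\alpha^\circ+o(1)$.

**Step II: A polygon in the model.** A *free* edge changes one coefficient $\alpha_i$ of level $j$. An *engaged* edge also changes $\alpha_\iota$, so as to keep $\langle a,\zeta\rangle=0$. Let $g$ be the component of $\zeta$ in $\operatorname{span}(e_1,e_2,e_3)$. Follow three arcs on the sphere of radius $\|\zeta_0\|<3$:

1. Rotate $g$ in the main plane until $g_1=-2z_\iota$ and $g_3>0$. Now $\langle a,\zeta\rangle=0$.
2. Rotate $\zeta$ in the plane $\Pi=\operatorname{span}(e_0,e_1,e_3)\cap a^\perp$ until its $e_0$ coordinate is $z'_\iota/s$ and $g_3>0$.
3. Rotate $g$ in the main plane to $R'e_3$, and add one full positive turn.

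The endpoint is $\zeta'$. Lemma 6.1 replaces arcs 1 and 3 by free edges.

Since $\|a\|\ge1$, projection from the main plane to $\Pi$ has singular values in $[\sqrt3/2,1]$. The projected main directions therefore have angular gaps at most $(2/\sqrt3)\pi/m<4/m$. Lemma 6.1 thus replaces arc 2 by engaged edges. Each edge has coefficient $O(1/m)$.

Let $\beta$ be $\alpha^\circ$ minus the coefficients accumulated so far. Both coefficient vectors lead to $\zeta'$, so $\beta_\iota=0$ and $\sum\beta_iv_i=0$. Moreover, $\beta$ is supported on main indices and $\|\beta\|_1=O(1)$. We add $\beta$ as follows.

4. Move $g$ through three quarters of a turn in $\operatorname{span}(e_3,e_2)$, using auxiliary edges. It arrives at $\pm R'e_2$, which is orthogonal to all main directions. Cut the vectors $\beta_iv_i$ into a total of $O(m)$ pieces of length at most $1/m$, and traverse them in Steinitz order. Then retrace the auxiliary edges.

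The total coefficient vector is now exactly $\alpha^\circ$. There are $O(m)$ edges. At both ends of an edge with index $i$,
$$|\langle v_i,\zeta\rangle|=O(1/m),\qquad \big|\|\zeta\|^2-\|\zeta_0\|^2\big|=O(1/m^2).\tag{6.6}$$

**Step III: Exact endpoints.** Insert the following *spare* edges, initially with coefficient zero.

- Insert a free edge at the end of arc 1 and an engaged edge at the end of arc 2. For each, use the main direction closest to perpendicular to $g$. At these points $|g_1|\le1/5$ and $\|g\|\ge1/2-o(1)$, so this direction has $|\langle v_i,e_1\rangle|\ge1/2$.
- During stage 4, insert one free edge for each index $i$ of level $j$, at a vertex where $\langle v_i,g\rangle=0$. For main directions use $g=\pm R'e_2$. For auxiliary directions use the cut points of Lemma 6.1.

These edges also satisfy (6.6). Let $M=O(m)$ be the total number of edges.

Given $\lambda_1,\dots,\lambda_{M-1}\in[\sigma_{j+1}/2,2\sigma_{j+1}]$, define actual vectors $z=z_0,z_1,\dots,z_M$ as follows. On $D$, use (6.4) with $\lambda_t$ for $0<t<M$, and use $z'_D$ for $t=M$. On level $j$, use the coefficients of the polygon. On engaged edges, choose the increment of $\alpha_\iota$ that keeps the actual entry $\iota$ constant.

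Choose the spare coefficients in three rounds:

- The first makes entry $\iota$ exactly zero before arc 2.
- The second makes the total coefficient of $\iota$ exactly $\alpha_\iota^*$.
- The rest make the totals on level $j$ exactly those of $\alpha_I^*$.

The first two choices are possible because $|\Sigma_{\iota i}|\ge1/5$ for their indices. No choice disturbs an earlier one. By Step I, all spare coefficients are $o(1)$, and they depend continuously on $\lambda=(\lambda_t)$. By uniqueness, $z_M=z'$.

**Step IV: Exact energy.** By (6.5) and (6.6),
$$\|z_t\|_G^2-\|z\|_G^2=\lambda_t^2-\sigma_{j+1}^2+\Theta_t(\lambda),$$
where $\Theta_t$ is continuous and $|\Theta_t|\le O(1/m^2)+o(1)$. Since $\sigma_{j+1}=C_1/m$, a large absolute $C_1$ and small $\nu,\delta$ ensure three things:

- $M\le C_1m$;
- $|\Theta_t|\le\sigma_{j+1}^2/2$;
- at both ends of an edge with index $i$, entry $i$ is at most $\sigma_{j+1}/10$ in absolute value.

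The map $\lambda\mapsto\big((\sigma_{j+1}^2-\Theta_t(\lambda))^{1/2}\big)_t$ sends the box of admissible $\lambda$ into itself. By Brouwer's theorem it has a fixed point. At this point all $z_t$ have the same energy.

Each edge is now a task of level $j+1$ with its own index. Its set is $A$ if the edge is free and $A\cup\{\iota\}$ if it is engaged. All coefficients are bounded in terms of $m$ and $\nu$, which gives the distance bound. ∎

**Proof of Theorem 3.1.** Apply Lemma 6.2 repeatedly. This gives $N\le(C_1m)^{h-1}\le\sigma_h^{-1.01}$ tasks of level $h$. Each satisfies statement 1, with $S_t$ the union of its $A$, its $\iota$, and level $h$.

Let $Z_t^j$ be the starting point of the level $j$ task in progress at time $t<N$. The sequence $Z^{j+1}-Z^j$ has at most $(C_1m)^j$ constant pieces and norm at most $C\sigma_j$. Therefore
$$\operatorname{var}(z)\le C\sum_j\sigma_j(C_1m)^{2j/3}\le C.$$

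For statement 3, consider the polygon of the level 1 task. Its full turn contributes $2\pi R^2+O(1/m)$ to the area, where $R\ge1/2$. Its Steinitz loop has length $O(1)$ and diameter $O(1/m)$, so it contributes $O(1/m)$. The spare edges contribute $o(1)$.

Within each task of level 2, only one coefficient of level 1 changes. Thus $g_t$ moves along a line, and further refinement leaves the area unchanged. The total is at least $1$. ∎

### 6.3 Linear SGD and its perturbations

From now on $m,\nu,\delta$ are fixed, and constants may depend on them. Let $G$ be symmetric and block tridiagonal with $\|G-K\|\le\delta$, and let $\eta\le1/2$. The norms $\|\cdot\|_G$ and $\|\cdot\|$ are uniformly equivalent.

A step of *linear SGD* on index $i$ is
$$r^+=r+G\,\Delta\alpha,$$
where $\Delta\alpha$ has the single nonzero entry $u=-\eta r_i$ at $i$. The *length* of a run is $\sum|u_\tau|$. Let $P_S$ be the projection onto $G\,\mathbb R^S$ that is orthogonal for $\|\cdot\|_G$. Then $\|P_Sr\|_G^2=r_S^TG_{SS}^{-1}r_S$.

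**Lemma 6.3.**

*(a) Each step lowers the energy by at least $u^2/\eta$.*

*(b) Cycling through $S$ converges to $(I-P_S)r$, with length at most $C\sqrt{|S|}\,\|P_Sr\|_G$.*

*(c) Every order on $n$ indices has length at most $e^{Cn}\|r\|_G$.*

*Proof.* (a) The energy changes by $-2u^2/\eta+u^2G_{ii}$, and $G_{ii}\le2$.

(b) Let $\rho$ list the residuals at their times of use in one pass. A block tridiagonal $G$ has bounded absolute row and column sums, so $\|r_S\|\le C\|\rho\|$ at the start of the pass. By (a), the pass lowers $\|P_Sr\|_G^2$ by at least $\eta\|\rho\|^2$. It therefore lowers $\|P_Sr\|_G$ by at least $c\eta\|\rho\|$, while its length is at most $\eta\sqrt{|S|}\|\rho\|$. This gives both convergence and the length bound.

(c) Realize $G$ as a Gram matrix and normalize its vectors to unit vectors $a_i$. A step becomes $z\mapsto z-\lambda\langle a_i,z\rangle a_i$ with $\lambda\in(0,1]$. By transposition, the Euclidean length of a finite run equals $\langle z_0,g\rangle$, where $g$ is obtained from $0$ by maps
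$$g\mapsto g+\lambda(\pm1-\langle a_i,g\rangle)a_i.$$
By convexity it suffices to bound $\|g\|$ when every $\lambda=1$. We may also assume that the final point $g$ has the largest norm on its orbit.

Number the indices by their last use, most recent first. Let $V_l=\operatorname{span}(a_1,\dots,a_l)$, and let $\rho_l$ be the norm of the projection of $g$ on $V_l$. Let $g'$ be the point just after the last use of $l$. Then $|\langle a_l,g'\rangle|=1$ and $g-g'\in V_{l-1}$. Since $\|g'\|\le\|g\|$, the projection of $g'$ on $V_{l-1}$ has norm at most $\rho_{l-1}$.

As $\operatorname{dist}(a_l,V_{l-1})\ge c$, we get $\rho_l\le\rho_{l-1}+(1+\rho_{l-1})/c$. Hence $\|g\|\le e^{Cn}$. ∎

**Superposition.** Consider a perturbed run $r_{\tau+1}=r_\tau+G\,\Delta\alpha_\tau+\xi_\tau$, still with $u_\tau=-\eta r_{\tau,i_\tau}$. It is the sum of the unperturbed run and of unperturbed runs started from each $\xi_\tau$ on the remaining order.

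Suppose every tail of the order has length at most $\Lambda\|v\|_G$ from every starting vector $v$. Let $\Xi=\sum\|\xi_\tau\|_G$, summed over the preceding steps. Compared with the unperturbed run,
$$\text{the state moves by}\le\Xi,\qquad \text{the length grows by}\le\Lambda\Xi,\qquad \Big(\sum u_\tau^2/\eta\Big)^{1/2}\text{ grows by}\le\Xi.\tag{6.7}$$
The first and last bounds use Lemma 6.3(a).

### 6.4 Neural net proofs (Theorem 2.1)

#### 6.4.1 Data and kernel

Choose $x_1,\dots,x_n\in\mathbb R^d$ with Gram matrix $K$, and take the labels $-\sigma_jp$ on level $j$. The last level may be incomplete.

The data set of the theorem is obtained by multiplying the inputs by a small constant $\varrho$ and the labels by $\varrho\phi'(0)$. Equivalently, we keep the unscaled data, replace $\phi(t)$ by $\phi(\varrho t)/(\varrho\phi'(0))$, and multiply $\eta$ by $\varrho^2\phi'(0)^2$. We use this form below. Thus $\eta\le1/2$, and $|\phi'|\le C$ and $|\phi'(t)-1|\le C\varrho|t|$ with $C$ independent of $\varrho$.

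Put $\varepsilon=1/k$ and $B(w)=X^T\operatorname{diag}(\phi'(Xw))$. The map $B$ and its first two derivatives are bounded independently of $n$ and $d$. With $r=f-y$ and $\Delta\alpha$ as in Section 6.3, the updates and the kernel are
$$\Delta w_\ell^\pm=\pm\sqrt\varepsilon\,B(w_\ell^\pm)\Delta\alpha,\qquad G(W)=\mathcal J\mathcal J^T=\varepsilon\sum_{\ell,\pm}B(w_\ell^\pm)^TB(w_\ell^\pm).$$
In particular, the Jacobian $\mathcal J$ is $C\sqrt\varepsilon$-Lipschitz. Relative to a fixed kernel $G_0$, the network performs a perturbed linear run with
$$\xi_\tau=(G(W_\tau)-G_0)\Delta\alpha_\tau+O(\sqrt\varepsilon\,u_\tau^2).\tag{6.8}$$

Let $w_\ell^0$ be the initial weights and $t_{\ell i}=\langle w_\ell^0,x_i\rangle$. We work on two events.

**(E1)** For every $i$, the average of $|t_{\ell i}|$ over $\ell$ is at most $2$.

Each $G_{ii'}$ is $K_{ii'}$ times an average of products of two values of $\phi'$. We can therefore fix $\varrho$ so that, on (E1),
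$$\|G(W)-K\|\le\delta\quad\text{whenever every neuron is within distance 1 of its initial value.}\tag{6.9}$$
From here on, constants may depend on $\phi$ and $\varrho$.

**(E2)** For every $i$ in level 1, the vectors $\big(\phi''(t_{\ell i})\phi'(t_{\ell i'})\big)_{i'\le8m}$ have empirical second moment matrix at least $cI$.

To see that (E2) is likely, note that the functions $\phi''(t_i)\phi'(t_{i'})$ on $\mathbb R^{8m}$ are linearly independent. Indeed, fixing $t_i$ with $\phi''(t_i)\ne0$ and varying $t_{i'}$ eliminates each coefficient with $i'\neq i$. The last coefficient vanishes because $\phi''\phi'\not\equiv0$.

These functions are continuous and bounded, and the Gaussian law has full support. So the population matrix is positive definite, and Hoeffding's inequality applies. Gaussian concentration and a union bound handle (E1). For $k\ge Cn$, both events hold with probability at least $1-e^{-ck}$.

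#### 6.4.2 Confinement (parts (a) and (c))

**Lemma 6.4.** *Start SGD at a point with $\|G-K\|\le\delta$ and bounded residual. Suppose every tail of the order has linear length at most $\Lambda\|v\|_G$, where $1\le\Lambda\le c\sqrt k$. Then SGD stays within distance $C$ of its start and converges. The limit has zero loss if every index is used infinitely often.*

*Proof.* While the iterates stay within a fixed distance $D$, we have $\|\xi_\tau\|\le CD\sqrt\varepsilon|u_\tau|$. If $D\Lambda\sqrt\varepsilon$ is small, (6.7) bounds the length by $C\Lambda$ and $\Xi$ by $1$.

Hence $r_\tau$ and $\alpha_\tau=G^{-1}(r_\tau-r_0-\sum\xi)$ are bounded independently of $D$. So are the next step and the displacement, which equals $\mathcal J_0^T\alpha_\tau+O(D\sqrt\varepsilon\Lambda)$. A large enough $D$ closes the induction.

Finite length gives convergence. Since $u_\tau\to0$, the residual vanishes in the limit on every index used infinitely often. ∎

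Part (a) follows from (6.9), the Lipschitz bound, and Lemma 6.4 with $\Lambda=C\sqrt n$. Part (c) follows with $\Lambda=e^{Cn}$.

#### 6.4.3 One loop

Let $h$ be the first level with $\sigma_h\le\varepsilon^{1.5}$. Then $h=O(\log k)$, and the data contain $h$ complete levels when $k\le e^{cn}$. Until the final phase we use only these samples, and we restrict $r$, $G$ and the columns of $B$ to them.

Below, $o(\cdot)$ refers to $k\to\infty$, uniformly in $n$, $d$ and $\eta$. Set $E=\varepsilon^{0.7}$. The sequences of Theorem 3.1 obey
$$\sqrt N\le C\varepsilon^{-0.7575},\qquad \sqrt N\sigma_h=o(E).\tag{6.10}$$
We have $\|r(R)\|_K^2=(1+\nu^2/m)(R^2+\sum_{j\ge2}\sigma_j^2)$. With $\delta$ fixed small enough, $\|r(R)\|_G^2$ is therefore within $0.01$ of $R^2$ on $[1/2,2]$, and its derivative there is at least $1/2$.

Write
$$w_\ell^\pm=\bar w_\ell\pm\sqrt\varepsilon\,\omega_\ell,\qquad \bar B_\ell=\tfrac12\big(B(w_\ell^+)+B(w_\ell^-)\big),\qquad\chi_\ell=\omega_\ell-\bar B_\ell G^{-1}r.$$
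Call $W$ *good* if $\|\bar w_\ell-w_\ell^0\|\le1/2$ and $\|\omega_\ell\|\le2C_2+1$ for all $\ell$, and
$$\|r-r(R)\|_{G(W)}\le E\tag{6.11}$$
for some $R\in[3/4,5/4]$. Here $C_2$ is a constant that bounds $\|\bar B_\ell G^{-1}r\|$ whenever $\|G-K\|\le\delta$ and $\|r\|_G\le2$. The initialization is good with $R=1$.

**Lemma 6.5.** *From every good point there is a finite order with the following effects.*

1. *At its end, (6.11) holds with some $R'=R+O(E)$.*
2. *The energy $\|r\|_{G(W)}^2$ and each $\chi_\ell$ change by $O(\varepsilon)$. Throughout the order, $\omega_\ell=O(1)$ and $\bar w_\ell$ stays within $O(\varepsilon)$ of its starting value.*
3. *There are numbers $A_{ii'}=O(1)$, independent of $\ell$, such that $\bar w_\ell$ changes by*
$$\varepsilon\sum_{i,i'}A_{ii'}K_{ii'}\,\phi''(\langle\bar w_\ell,x_i\rangle)\,\phi'(\langle\bar w_\ell,x_{i'}\rangle)\,x_i+o(\varepsilon).\tag{6.12}$$
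*Summing over the main indices of level 1, they obey $\sum A_{ii'}\det(v_{i'},v_i)\ge1/2$.*

*Proof.* Let $G_0$ be the kernel at the start. Projections and energy norms refer to $G_0$ unless stated otherwise.

**Step I: Contracting the error.** Fix a small constant $c_1$, and let $S_0$ consist of the levels with $\sigma_j\le c_1E$. Then $\|P_{S_0}r(R)\|_{G_0}\le Cc_1E$. Put $\hat r_0=(I-P_{S_0})r$ and $e=\hat r_0-r(R)$. Orthogonality gives
$$\|e\|_{G_0}^2\le(1+Cc_1^2)E^2.$$

Split $e=e'+e''$, where $e''$ is the restriction of $e$ to $S_0$. Since $\hat r_0$ vanishes on $S_0$, we have $\|e''\|_{G_0}\le Cc_1E$. Take $\mu=\delta c_1/C$ with $C$ large. Then $z_0=r(R)+\mu e'$ is $1$-ready, and for small enough $c_1$,
$$\|\hat r_0-z_0\|_{G_0}=\|(1-\mu)e+\mu e''\|_{G_0}\le(1-\mu/2)E.\tag{6.13}$$
Choose $R'=R+O(E)$ so that $r(R')$ has the energy of $z_0$. Apply Theorem 3.1 to these two vectors.

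**Step II: Following the sequence with linear SGD.** Let $P_t=P_{S_t}$, $\hat r_t=(I-P_t)\hat r_{t-1}$ and $e_t=\hat r_t-z_t$. Since $(I-P_t)z_{t-1}=(I-P_t)z_t$,
$$\|e_t\|_{G_0}^2=\|e_{t-1}\|_{G_0}^2-\|P_te_{t-1}\|_{G_0}^2+\|P_tz_t\|_{G_0}^2.$$
Summing, and using (6.10) and (6.13), gives
$$\max_t\|e_t\|_{G_0}\le(1-\mu/2)E+o(E),\qquad \sum_t\|P_t\hat r_{t-1}\|_{G_0}^2\le CE^2.\tag{6.14}$$
The initial projection also has size $O(E)$.

Our order consists of blocks of cyclic passes through $S_0,S_1,\dots,S_N$. Take so many passes that linear SGD satisfies (6.14) at the ends of the blocks, and that block $t$ removes energy at least $\frac12\|P_tv\|_{G_0}^2$ from every $v$. By Lemma 6.3(a,b) and Cauchy–Schwarz:

- the linear run has length at most $C\sqrt{hN}E\le\frac12\varepsilon^{-0.06}$;
- it has $\sum u_\tau^2/\eta\le CE^2$;
- during block $t$ it stays within $CE$ of $z_t$;
- all tails of the order admit $\Lambda=C\sqrt{hN}\le\varepsilon^{-0.76}$.

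**Step III: Following it with the network.** Dropping the index $\ell$, the updates are
$$\Delta\omega=\bar B\,\Delta\alpha,\qquad \Delta\bar w=\tfrac{\sqrt\varepsilon}2\big(B(w^+)-B(w^-)\big)\Delta\alpha.\tag{6.15}$$
For $F=B$ or $F=B^TB$, the average $\bar F=\frac12(F(w^+)+F(w^-))$ obeys
$$\|\partial_{\bar w}\bar F\|\le C,\qquad\|\partial_\omega\bar F\|\le C\varepsilon\|\omega\|.\tag{6.16}$$

Suppose that the length so far is at most $L=\varepsilon^{-0.06}$ and that each $|u_\tau|\le\sqrt\varepsilon$. By (6.15), $\|\omega\|\le CL$ and $\bar w$ has moved by at most $C\varepsilon L^2$. By (6.16), both $G$ and $\bar B$ have changed by at most $C\varepsilon L^2$. Hence (6.8) gives
$$\|\xi_\tau\|_{G_0}\le\varepsilon^{0.8}|u_\tau|,\qquad\Xi\le\varepsilon^{0.74}=o(E).$$
By (6.7), including the next step, the length is at most $L/2+\varepsilon^{-0.02}\le L$ and $\sum u_\tau^2/\eta\le CE^2$. In particular the next step has $|u_\tau|\le CE\le\sqrt\varepsilon$, which closes the induction.

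The final residual is thus within $(1-\mu/2)E+o(E)$ of $r(R')$. Changing the kernel multiplies this norm by $1+o(1)$. This proves statement 1.

**Step IV: Removing the factors of $L$.** Count $\alpha_\tau$ from the start of the loop, so that $\alpha_\tau=G_0^{-1}(r_\tau-r_0-\sum\xi)$. During block $t$ it is within $CE$ of $G_0^{-1}(z_t-z_0)$. Both paths have length $O(L)$.

By (6.1), their difference has $\operatorname{var}=O((E^{1/2}L)^{2/3})=o(1)$. The same applies to $r_\tau$ and $z_t$. Summation by parts shows that the two areas differ by $O(EL)=o(1)$. Theorem 3.1 now gives
$$[\alpha]\le C,\qquad [r]\le C,\qquad\operatorname{area}(\alpha)\ge\tfrac12,\qquad\alpha_{\rm end}=O(E).$$

By (6.15), $\omega_\tau$ equals $\omega_0+B(\bar w_0)\alpha_\tau$ plus a path from $0$ of length $O(\varepsilon L^3)=o(1)$. Thus $[\omega]\le C$. Taylor expansion in (6.15) gives
$$\Delta\bar w_\tau=\varepsilon\,\big(\mathrm DB(\bar w_0)\,\omega_\tau\big)\Delta\alpha_\tau+O(\varepsilon^{1.5}|u_\tau|).\tag{6.17}$$
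Young's inequality yields $[\bar w-\bar w_0]\le C\varepsilon$. Then (6.16) yields
$$[G-G_0]\le C\varepsilon,\qquad[\bar B-\bar B_0]\le C\varepsilon.$$

Use Young's inequality again, together with (6.8) and $E^2=o(\varepsilon)$. We obtain
$$\|r_{\rm end}\|_{G_0}^2-\|r_0\|_{G_0}^2=2\sum_\tau r_\tau^TG_0^{-1}(G_\tau-G_0)\Delta\alpha_\tau+O(E^2)=O(\varepsilon),$$
$$r_{\rm end}-r_0=G_0\alpha_{\rm end}+O(\varepsilon),\qquad\omega_{\rm end}-\omega_0=\bar B_0\alpha_{\rm end}+O(\varepsilon).$$
Since $G$ and $\bar B$ change by $O(\varepsilon)$, statement 2 follows.

Finally, substitute the expression for $\omega_\tau$ into (6.17) and sum. The term containing $\omega_0$ is $O(\varepsilon E)$, and the remainders are $o(\varepsilon)$. What is left is (6.12) with
$$A_{ii'}=\sum_\tau\alpha_{\tau,i'}\,\Delta\alpha_{\tau,i}.$$
These numbers are $O(1)$ by Young's inequality. The sum in statement 3 is $\operatorname{area}(\alpha)$. ∎

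#### 6.4.4 Completing the proof of part (b)

Fix a small constant $\gamma>0$, and apply Lemma 6.5 a total of $T=\lfloor\gamma k\rfloor$ times.

Over these loops the energy, the vectors $\chi_\ell$ and the vectors $\bar w_\ell$ change by at most $C\gamma$. For small $\gamma$, the energy bound keeps $R$ in $[3/4,5/4]$. Also
$$\|\omega_\ell\|\le\|\chi_\ell\|+C_2\le2C_2+C\gamma.$$
By induction, every loop starts at a good point, and (6.9) holds throughout.

Let $\mathcal A_{ii'}$ be $\varepsilon$ times the sum of $A_{ii'}$ over all loops. By statement 3 of the lemma, some pair of main indices $i,i^*$ in level 1 has $|\mathcal A_{ii^*}|\ge c\gamma$.

The entry $K_{ii^*}$ is nonzero. Indeed, off the diagonal it has the form $\cos(\pi l/m)+\frac14$, and $2\cos(\pi l/m)$ is an algebraic integer while $-\frac12$ is not. Since $m$ is fixed, $|K_{ii^*}|\ge c$.

Expand $\bar w_\ell-w_\ell^0$ in the linearly independent vectors $x_1,\dots,x_n$. Each coefficient is at most $\nu^{-1}$ times the norm of the vector. Row $i$ of $K$ is supported on the first $8m$ indices. Summing (6.12) therefore shows that the coefficient of $x_i$ is
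$$\sum_{i'\le8m}\mathcal A_{ii'}K_{ii'}\,\phi''(t_{\ell i})\,\phi'(t_{\ell i'})+O(\gamma^2)+o(1),$$
uniformly in $\ell$. By (E2), its root mean square over $\ell$ is at least $c\gamma-C\gamma^2-o(1)$. These constants do not depend on $\gamma$. Fixing $\gamma$ small enough gives
$$\|W-W_0\|_F^2\ge2\sum_\ell\|\bar w_\ell-w_\ell^0\|^2\ge ck.$$

The residual on all $n$ samples stays bounded throughout, because $\|f(W)\|\le C\max_\ell\|\omega_\ell\|$. Now switch to the cyclic order on all samples. By Lemma 6.4, SGD converges to zero loss and moves by only $O(1)$ more. This final phase changes the Jacobian by $O(1/\sqrt k)$, so the bounds on the misfit and the singular values persist. This proves part (b). ∎

## References

[1] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? arXiv:1812.10004, 2018.

[2] A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.

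[3] S. Du, X. Zhai, B. Póczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[4] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[5] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. arXiv:2306.02601.

[6] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130.

[7] R. Meshulam. On products of contractions. Discrete Mathematics, 1996.

[8] C. S. Güntürk and N. T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. arXiv:1901.07516.

[9] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

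[10] I. Shumailov et al. Manipulating SGD with data ordering attacks. NeurIPS, 2021.

[11] A. Paszkiewicz. The Amemiya–Ando conjecture falls. Preprint, 2012; E. Kopecká and V. Müller. A product of three projections. Studia Mathematica, 2014.

[12] C. H. Bennett. Logical reversibility of computation. IBM Journal of Research and Development, 1973.

[13] P. Krejčí and A. Vladimirov. Lipschitz continuity of polyhedral Skorokhod maps. Zeitschrift für Analysis und ihre Anwendungen 20, 817–844, 2001.

[14] V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. Functional Analysis and Its Applications 14, 1980.

[15] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. Acta Mathematica 67, 1936.
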